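\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\MI}{\operatorname{MI}}

\begin{document}

\title[Detecting Gumbel dependence in arbitrary data]{Detecting bivariate Gumbel dependence in arbitrary data: margin-dependent rates and an asymptotically optimal rank test}
\author{Claude}
\date{Autonomous unpublished manuscript}

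\begin{abstract}
In this article, we find the rate at which a bivariate Gumbel copula can be distinguished from independence when the margins are fixed and non-degenerate, but otherwise arbitrary. We treat independent pairs, and time series obtained from a latent first-order Markov chain. In both cases the model is locally asymptotically normal at a rate $(nI_n)^{-1/2}$, where $I_n$ depends on the margins. One rank test, based on an integral of copula-based covariances, attains the local power envelope for all such margins. We obtain the order of $I_n$ for every pair of margins and show that it depends on how their ties are aligned. For independent pairs with Poisson margins, $I_n\sim 2(\log 2)^2\log n/\log\log n$ if the means are equal, and $I_n\sim 2\{\zeta(2)+\zeta(3)\}\log n/(\log\log n)^2$ otherwise. For discretised Gaussian margins, $I_n$ is bounded if and only if the ratio of the scales is rational and the two grids of thresholds are disjoint, and it has order $\log\log n$ if this ratio is badly approximable.
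\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When the data contain ties, the power of a rank test of independence depends on the margins. For smooth copula families this effect is well understood. Using the multilinear copula \citep{GNR14}, \citet{GNRM19} and \citet{N22} obtained the local power of tests of independence and of randomness for arbitrary distributions. \citet{NR23} then introduced copula-based covariances, which extend the coefficients of Spearman, van der Waerden and Savage. Generalising \citet{GV05}, they showed that if the score of the family at independence is a product of quantile functions, one choice of covariance is best for all margins. In this theory the alternatives approach independence at the rate $n^{-1/2}$, and the margins only affect constants.

These results need a square integrable score. As \citet{NR23} point out, this excludes Gumbel's family
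\begin{equation}\label{eq:gumbel}
C_\theta(u,v)=\exp\left\{-\left(x^{1+\theta}+y^{1+\theta}\right)^{1/(1+\theta)}\right\},\qquad x=-\log u,\quad y=-\log v,
\end{equation}
where $\theta\ge0$ and $\theta=0$ gives independence. For continuous margins, the consequences are known from extreme value theory. \citet{T88} showed that the score statistic is asymptotically Gaussian after division by $(\frac12n\log n)^{1/2}$, and \citet{LT96} treated a censored version. The same normalisation occurs for the almost smooth models of \citet{IH81}. \citet{RL05} recovered regular tests by censoring the jointly large observations, and the model is also regular when the margins take finitely many values.

Unbounded count data lie between these two situations. Their ties smooth the singularity of the score, but need not remove it. So one may ask at which rate Gumbel dependence can be detected from such data, and whether one test can be optimal without knowledge of the margins. To our knowledge, these questions have not been studied. Results on local asymptotic normality under loss of information \citep{LY88} do not settle them, since they keep the rate of the fully observed model, at which the counts may carry no information in the limit.

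The aim of this article is to answer both questions, for fixed non-degenerate margins. We show that the rate is $(nI_n)^{-1/2}$ for an explicit sequence $I_n$, and we construct a rank test that is asymptotically most powerful at this rate. The sequence $I_n$ is very sensitive to the margins, as Table \ref{tab:rates} shows. Only its first line is classical. The last three lines involve Gaussian variables rounded to integers, and a change of scale or of the rounding rule in one of them is enough to change the rate.

\begin{table}[ht]
\caption{Behaviour of $I_n$ for independent pairs. Here $Z$ is standard Gaussian and $\zeta$ is Riemann's function.}\label{tab:rates}
\begin{tabular}{lll}
\hline
First margin & Second margin & $I_n$\\
\hline
continuous & continuous & $\sim\frac12\log n$\\
negative binomial & negative binomial & $\asymp\log n$\\
Poisson$(\lambda)$ & Poisson$(\lambda)$ & $\sim2(\log2)^2\log n/\log\log n$\\
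Poisson$(\lambda)$ & Poisson$(\lambda')$, $\lambda'\ne\lambda$ & $\sim2\{\zeta(2)+\zeta(3)\}\log n/(\log\log n)^2$\\
law of $\lfloor Z\rfloor$ & law of $\lfloor Z\rfloor$ & $\sim4(\log2)^2(\log n)^{1/2}$\\
law of $\lfloor Z\rfloor$ & law of $\lfloor\sqrt2Z\rfloor$ & $\asymp\log\log n$\\
law of $\lfloor Z\rfloor$ & law of $\lfloor Z+1/2\rfloor$ & bounded\\
\hline
\end{tabular}
\end{table}

In Section \ref{sec:score}, we write Gumbel's score as a mixture of product scores and we define $I_n$. In Section \ref{sec:test}, we introduce the test and state its optimality, in the non-serial and serial cases. The growth of $I_n$ is studied in Section \ref{sec:rates}. Auxiliary results and the longer proofs are in the appendices.

\section{Copula-based covariances and Gumbel's score}\label{sec:score}

We consider two settings. In the non-serial case, $\bU_1,\ldots,\bU_n$ are iid with cdf $C_\theta$, and one observes $\bX_i=(X_{i1},X_{i2})$, where $X_{ij}=F_j^{-1}(U_{ij})$. In the serial case, $(U_t)$ is a stationary Markov chain with $(U_t,U_{t-1})\sim C_\theta$, and one observes $Y_t=F^{-1}(U_t)$, $1\le t\le n$. We then set $F_1=F_2=F$ and $\bX_t=(Y_t,Y_{t-1})$, with $Y_0=Y_n$. Note that $(Y_t)$ is in general not Markov when $F$ has atoms.

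Throughout, the margins $\bF=(F_1,F_2)$ are non-degenerate and do not depend on $n$. The empirical margins are $\bF_n=(F_{n1},F_{n2})$, and $P_{n,\theta}$ is the law of the observations. Expectations are taken under $\theta=0$. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

For $J\in L^2(0,1)$ and a cdf $G$ with jumps $\Delta_G(z)=G(z)-G(z-)$, the averaged score \citep{C73,NR23} is
$$
\cJ_G(z)=\int_0^1J\{G(z-)+s\Delta_G(z)\}ds .
$$
If $U$ is uniform and $X=G^{-1}(U)$, then $\cJ_G(X)=E\{J(U)|X\}$. For two centred quantile functions $J,J'\in L^2(0,1)$, the copula-based covariance of \citet{NR23} is
\begin{equation}\label{eq:cov}
n^{-1}\sum_{i=1}^n\cJ_{F_{n1}}(X_{i1})\,\cJ'_{F_{n2}}(X_{i2}).
\end{equation}
We will use the centred quantile functions
$$
J_w(u)=\frac{(1+w)u^w-1}{w},\qquad w>0 .
$$
Their averaged scores are denoted by $\cJ_{w,G}$, and $\gamma_n(w)$ is \eqref{eq:cov} with $J=J'=J_w$. The case $w=1$ gives Spearman's covariance, and the limit $w\to0$ gives Savage's score $1+\log u$. Direct integration and the bound $|J_w(u)-u^w|\le\min(|\log u|,1/w)$ yield
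\begin{equation}\label{eq:Jw}
\int_0^1J_wJ_{w'}=\frac1{1+w+w'},\quad \|J_w\|_1\le\min\left(1,\frac2w\right),\quad \|J_w\|_4\lesssim(1+w)^{-1/4}.
\end{equation}

With $x,y$ as in \eqref{eq:gumbel}, set $r=x+y$, $p=x/r$, $\bar p=1-p$, and $A_\theta=(p^{1+\theta}+\bar p^{1+\theta})^{1/(1+\theta)}$. The density of $C_\theta$ and its derivative at $\theta=0$ are
\begin{equation}\label{eq:dens}
c_\theta=e^{r(1-A_\theta)}\left(\frac{p\bar p}{A_\theta^2}\right)^{\theta}\left(1+\frac{\theta}{rA_\theta}\right),\qquad
\dot c=\frac1r+\log(p\bar p)+h(x,y),
\end{equation}
where
$$
h(x,y)=x\log(1+y/x)+y\log(1+x/y)=\int_0^x\!\!\int_0^y\frac{db\,da}{a+b}.
$$
The score $\dot c$ is not a product, but it is a mixture of products:
\begin{equation}\label{eq:mix}
\dot c(u,v)=\int_0^\infty J_w(u)J_w(v)\,dw .
\end{equation}
To see this, write $J_w(u)=e^{-wx}-(1-e^{-wx})/w$ and expand. The four integrals are $1/r$, $\log p$, $\log\bar p$ and $h(x,y)$. A decomposition of this kind for $\partial_\theta C_\theta$ at independence appears in \citet[Remark 5.3]{L26}, for another purpose.

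For an integrable function $f$ on $(0,1)^2$, let $f_\bF$ be its conditional expectation given the observed pair, under independence. Then $(c_\theta)_\bF$ is the density of an observed pair with respect to $F_1\otimes F_2$, and its score is $\xi=\dot c_\bF$. For $W\ge1$, define
$$
\xi_W=\int_0^W\cJ_{w,F_1}\otimes\cJ_{w,F_2}\,dw,\qquad
I_\bF(W)=\int_0^W\!\!\int_0^W\varsigma_{F_1}(w,w')\varsigma_{F_2}(w,w')\,dw\,dw',
$$
where $\varsigma_G(w,w')=\int\cJ_{w,G}\cJ_{w',G}\,dG$. The sequence that governs the rate is
$$
I_n=I_\bF(\sqrt n).
$$
In the next result, norms are taken with respect to $F_1\otimes F_2$.

\begin{prop}\label{prop:basic}
For $W\ge1$,
\begin{equation}\label{eq:norms}
\|\xi_W\|_2^2=I_\bF(W),\quad \|\xi_W\|_1\le4,\quad \|\xi-\xi_W\|_1\le4/W,\quad \|\xi_W\|_4\lesssim W^{1/2}.
\end{equation}
The function $I_\bF$ is positive and increasing, and $I_\bF(W)\le\log\{(1+W)^2/(1+2W)\}$, with equality for continuous margins. Its limit $I_\infty$ is the Fisher information $\|\xi\|_2^2\in(0,\infty]$. If $I_\infty<\infty$, then $\xi_W\to\xi$ in $L^2$.
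\end{prop}

\begin{proof}
Conditional expectations are contractions, so \eqref{eq:norms} and the upper bound follow from \eqref{eq:Jw}, \eqref{eq:mix} and Minkowski's inequality. Next, $\varsigma_{F_j}>0$, being the covariance of two strictly increasing functions of a non-degenerate variable. Hence $I_\bF$ is positive and increasing, and $\|\xi_{W'}-\xi_W\|_2^2\le I_\bF(W')-I_\bF(W)$ for $W'>W$. This settles the case $I_\infty<\infty$. Conversely, suppose that $\xi\in L^2$. Each $J_w$ is bounded, so
$$
\|\xi\|_2I_\bF(W)^{1/2}\ge\langle\xi,\xi_W\rangle=\int_0^W\!\!\int_0^\infty\varsigma_{F_1}\varsigma_{F_2}\ge I_\bF(W),
$$
and $I_\infty<\infty$.
\end{proof}

\section{The test statistic and its behaviour along contiguous alternatives}\label{sec:test}

Formula \eqref{eq:mix} suggests integrating the covariances $\gamma_n(w)$. Set
\begin{equation}\label{eq:Tn}
T_n=\left(\frac n{\widehat I_n}\right)^{1/2}\int_0^{\sqrt n}\gamma_n(w)\,dw,\qquad \widehat I_n=I_{\bF_n}(\sqrt n),
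\end{equation}
with $T_n=0$ if $\widehat I_n=0$. This statistic depends only on the ranks and the ties, and it involves no randomisation. Let $\Phi$ be the standard Gaussian cdf and $z_\alpha=\Phi^{-1}(1-\alpha)$. The following result is proven in Appendix \ref{app:lan}.

\begin{thm}\label{thm:lan}
Consider the non-serial or the serial case, with any fixed non-degenerate margins. Let $\theta_n\ge0$ satisfy $(nI_n)^{1/2}\theta_n\to\delta\in[0,\infty)$. Under $P_{n,0}$, $\widehat I_n/I_n\to1$ in probability, $T_n$ converges in law to $N(0,1)$, and
$$
\log\frac{dP_{n,\theta_n}}{dP_{n,0}}=\delta T_n-\frac{\delta^2}2+o_P(1).
$$
Consequently, the test that rejects when $T_n>z_\alpha$ has asymptotic level $\alpha$ and limiting power $\Phi(\delta-z_\alpha)$ under $P_{n,\theta_n}$. No sequence of tests of asymptotic level $\alpha$ has a larger limiting power, even if it uses the true margins.
\end{thm}

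Thus $T_n$ adapts to the rate, and the user does not need to know whether the Fisher information is finite. We now compare it with a single covariance. Let $J,J'\in L^2(0,1)$ be centred quantile functions such that $\cJ_{F_1}\otimes\cJ'_{F_2}$ is not zero, and let $g$ be this product divided by its $L^2$ norm. Let $r_n$ be \eqref{eq:cov} divided by the empirical standard deviations of the two scores.

\begin{corollary}\label{cor:cov}
Under the alternatives $P_{n,\theta_n}$ of Theorem \ref{thm:lan}, $n^{1/2}r_n$ converges in law to $N(\delta\varrho,1)$, where $\varrho=\langle g,\xi\rangle/I_\infty^{1/2}$ if $I_\infty<\infty$, and $\varrho=0$ if $I_\infty=\infty$.
\end{corollary}

The proof is in Appendix \ref{app:cov}. When $I_\infty=\infty$, the tests of Spearman, van der Waerden and Savage therefore have a limiting power equal to their level, against alternatives for which that of $T_n$ can be arbitrarily close to one.

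\begin{remark}
The test is also consistent against any fixed iid or stationary ergodic alternative whose pairs are positively quadrant dependent and not independent. Indeed, $|\gamma_n(w)|\le1$, and $\gamma_n(w)$ converges in probability by Corollary 3 of \citet{NR23}. Its limit is positive by Hoeffding's identity. Moreover $\gamma_n(w)\ge-1/w^2$, because the empirical scores have mean zero and are at least $-1/w$. So the integral in \eqref{eq:Tn} exceeds a positive constant with probability tending to one, while $\widehat I_n\le\log(1+\sqrt n)$.
\end{remark}

\section{Dependence of the rate on the margins}\label{sec:rates}

\subsection{Arbitrary margins}

Let $\cR_j$ be the closure of the range of $1-F_j$, and set
$$
S_j=\{-\log a:\ a\in\cR_j,\ a>0\},\qquad N_j=\{\lfloor s\rfloor:\ s\in S_j\},\qquad L_n=\tfrac12\log n .
$$
A level $s$ belongs to $S_j$ when the observed value reveals whether the latent uniform variable exceeds $1-e^{-s}$. The next result, proven in Appendix \ref{app:order}, says that $I_n$ essentially counts the levels below $L_n$ near which this is the case for both margins.

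\begin{thm}\label{thm:order}
For all margins and all $n$, with absolute constants,
$$
1+I_n\asymp\sum_{\substack{k\in N_1,\ l\in N_2\\ k,l\le L_n}}(1+|k-l|)^2e^{-|k-l|}.
$$
\end{thm}

Note that $0\in N_j$, and that $N_j$ is finite if and only if $F_j$ has an atom at its right endpoint. Summing over $l$ gives the following.

\begin{corollary}\label{cor:order}
If one margin has an atom at its right endpoint, then $I_\infty<\infty$. If $F_1=F_2$, or if $N_2$ is infinite with bounded gaps, then $I_n\asymp\card(N_1\cap[0,L_n])$. In particular, in the serial case the rate is $n^{-1/2}$ if and only if $F$ has an atom at its right endpoint.
\end{corollary}

\subsection{Light discrete tails}

Say that $F_j$ has a light discrete tail if, beyond some point, $S_j$ is an infinite increasing sequence whose gaps tend to infinity. For an unbounded integer-valued variable $X$ charging all large integers, this means that $P(X>k)/P(X\ge k)\to0$. Define
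$$
\psi(s)=h(e^{s/2},e^{-s/2}),\qquad \Psi_{S,S'}(L)=\sum_{\substack{s\in S,\ t\in S'\\ s,t\le L}}\psi^2(s-t).
$$
The function $\psi$ is even, $\psi(0)=2\log2$, and $\psi(s)\asymp(1+|s|)e^{-|s|/2}$. The next three results are proven in Appendices \ref{app:light}--\ref{app:gauss}.

\begin{prop}\label{prop:light}
Suppose that both margins have light discrete tails, and let $S,S'$ be the corresponding sequences. Then $I_\infty<\infty$ if and only if $\Psi_{S,S'}$ is bounded. Otherwise, $I_n\sim\Psi_{S,S'}(L_n)$.
\end{prop}

So one has to count near coincidences between two sparse sequences, which is an arithmetic problem.

\begin{thm}\label{thm:poisson}
Let $F_j$ be Poisson with mean $\lambda_j>0$. Then
$$
I_n\sim\begin{cases}
2(\log2)^2\,\dfrac{\log n}{\log\log n}, & \text{if }\lambda_1=\lambda_2,\\[3mm]
2\{\zeta(2)+\zeta(3)\}\,\dfrac{\log n}{(\log\log n)^2}, & \text{if }\lambda_1\ne\lambda_2 .
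\end{cases}
$$
\end{thm}

Next, let $\|z\|$ be the distance from a real number $z$ to $\dZ$. Recall that $\omega$ is badly approximable if $\inf_{k\ge1}k\|k\omega\|>0$, as is the case for every quadratic irrational.

\begin{thm}\label{thm:gauss}
Let $F_j$ be the law of $\lfloor\mu_j+\sigma_jZ\rfloor$, where $Z\sim N(0,1)$ and $\sigma_j>0$. Let $\cG_j=(\dZ-\mu_j)/\sigma_j$ be its grid of thresholds, and set $\omega=\sigma_2/\sigma_1$.
\begin{enumerate}
\item[(i)] If $\omega$ is rational and $\cG_1\cap\cG_2=\emptyset$, then $I_\infty<\infty$.
\item[(ii)] If $\omega$ is rational with reduced denominator $q$, and $\cG_1\cap\cG_2\ne\emptyset$, then $I_n\sim4(\log2)^2(\sigma_1/q)(\log n)^{1/2}$.
\item[(iii)] If $\omega$ is irrational, then $I_n\to\infty$ and $I_n=o\{(\log n)^{1/2}\}$.
\item[(iv)] If $\omega$ is badly approximable, then $I_n\asymp\log\log n$.
\end{enumerate}
\end{thm}

\begin{example}\label{ex:seven}
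Consider the serial case with the seven margins used in the simulations of \citet{NR23}. For the Bernoulli margin, $I_n$ is bounded. For the negative binomial, zero-inflated Gaussian and discrete Pareto margins, $N_1$ has bounded gaps, so $I_n\asymp\log n$. For the other three, Proposition \ref{prop:light} gives $I_n\sim4(\log2)^2\card(S\cap[0,L_n])$. This is equivalent to $2(\log2)^2\log n/\log\log n$ for the Poisson and zero-inflated Poisson margins, and to $800(\log2)^2(\log n)^{1/2}$ for the law of $\lfloor200Z\rfloor$.
\end{example}

The last expression exceeds the upper bound of Proposition \ref{prop:basic} at any realistic sample size. These equivalents describe limits and should not be used as numerical approximations. The test does not rely on them, since it uses $\widehat I_n$.

\section{Conclusion}

For Gumbel alternatives, ties can change the rate at which dependence is detected, and the change depends on the relative position of the ties of the two margins. For fixed non-degenerate margins, a single integral of copula-based covariances is nevertheless locally asymptotically most powerful, for independent pairs and for first-order latent Markov chains. We have not studied finite sample performance or Gumbel copulas of dimension larger than two.

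\appendix

\section{Auxiliary results}\label{app:aux}

The first two lemmas concern the likelihood.

\begin{lem}\label{lem:dens}
Let $U_1,U_2,U_2',U_3$ be uniform, with $U_1$, $(U_2,U_2')$ and $U_3$ independent. For all small $\theta\ge0$,
\begin{gather*}
\|c_\theta-1-\theta\dot c\|_{3/2}\lesssim\theta^2,\qquad \|1/c_\theta\|_4\lesssim1,\\
\|\{c_\theta(U_1,U_2)-1\}\{c_\theta(U_2',U_3)-1\}\|_{4/3}\lesssim\theta^2 .
\end{gather*}
\end{lem}

\begin{proof}
Under independence, $r$ has density $re^{-r}$ and $p$ is uniform. For $\theta\in[0,1]$, one has $A_\theta\in[1/2,1]$, and the first two derivatives of $A_\theta$ in $\theta$ are bounded uniformly in $p$, because $p\log p$ and $p\log^2p$ are bounded. Since $A_0=1$, \eqref{eq:dens} gives an absolute constant $b$ such that, for $\theta\le\theta_0\le1$,
$$
|\partial_\theta c_\theta|+|\partial_\theta^2c_\theta|\lesssim B\,(1+1/r),\qquad B=e^{b\theta_0r}\{1+r+|\log(p\bar p)|\}^2 .
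$$
Any prescribed moment of $B$ is finite if $\theta_0$ is small, and $1+1/r\in L^s$ for $s<2$. The first bound follows from Taylor's formula and H\"older's inequality. The second follows from $c_\theta\ge(p\bar p)^\theta$.

For the third, write $x_i=-\log U_i$ and $x_2'=-\log U_2'$. Then $(x_1+x_2)^{-1}\le x_1^{-2/3}x_2^{-1/3}$ and $(x_2'+x_3)^{-1}\le(x_2')^{-1/3}x_3^{-2/3}$. By independence and the Cauchy--Schwarz inequality, $\{1+(x_1+x_2)^{-1}\}\{1+(x_2'+x_3)^{-1}\}$ is bounded in $L^s$ for each $s<3/2$. One concludes with H\"older's inequality again.
\end{proof}

\begin{lem}\label{lem:markov}
In the serial case, let $Q_{n,\theta}$ be the Markov law with density $\prod_{t=2}^n(c_\theta)_\bF(\bX_t)$ with respect to $P_{n,0}$. For small $\theta$, the Kullback--Leibler divergence satisfies ${\rm KL}(P_{n,\theta}\,|\,Q_{n,\theta})\lesssim n\theta^{12/5}$.
\end{lem}

\begin{proof}
Let $\MI$ denote conditional mutual information under $\theta$. The chain rule, the data processing inequality and the Markov property of $(U_t)$ give
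\begin{align*}
{\rm KL}(P_{n,\theta}\,|\,Q_{n,\theta})&=\sum_{t=3}^n\MI(Y_t;Y_1,\ldots,Y_{t-2}|Y_{t-1})\\
&\le\sum_{t=3}^n\MI(U_t;U_1,\ldots,U_{t-2}|Y_{t-1})=(n-2)\MI(U_3;U_1|Y_2).
\end{align*}
Let $E'$ be the conditional expectation given $(U_1,Y_2,U_3)$ under $\theta=0$. Set $c_{12}=c_\theta(U_1,U_2)$, $c_{23}=c_\theta(U_2,U_3)$, $f=E'(c_{12}c_{23})$ and $f_0=E'(c_{12})E'(c_{23})$. Both $f$ and $f_0$ have mean one, and $\MI(U_3;U_1|Y_2)=E\{f\log(f/f_0)\}$. Since $z\log z-z+1\lesssim|z-1|^{6/5}$ on $[0,\infty)$,
$$
\MI(U_3;U_1|Y_2)\lesssim E\left(|f-f_0|^{6/5}f_0^{-1/5}\right)\le\|f-f_0\|_{4/3}^{6/5}\left(Ef_0^{-2}\right)^{1/10}.
$$
By the Cauchy--Schwarz and Jensen inequalities, $Ef_0^{-2}\le\|1/c_\theta\|_4^4$. If $U_2'$ is a conditionally independent copy of $U_2$ given $(U_1,Y_2,U_3)$, then
$$
f-f_0=E'\{(c_{12}-1)(c_{23}-1)\}-E'[(c_{12}-1)\{c_\theta(U_2',U_3)-1\}].
$$
Hence $\|f-f_0\|_{4/3}\lesssim\theta^2$ by Lemma \ref{lem:dens}, which completes the proof.
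\end{proof}

Set $b_n=(nI_n)^{1/2}$, $Z_i=\xi(\bX_i)$ and $Z_{ni}=\xi_{\sqrt n}(\bX_i)$.

\begin{lem}\label{lem:clt}
Under $P_{n,0}$, $b_n^{-1}\sum_iZ_{ni}$ converges in law to $N(0,1)$, $b_n^{-2}\sum_iZ_{ni}^2\to1$ in $L^1$, and
$$
\max_i|Z_{ni}|=o_P(b_n),\quad \sum_i(Z_i-Z_{ni})=o_P(b_n),\quad \sum_i(Z_i-Z_{ni})^2=o_P(b_n^2).
$$
\end{lem}

\begin{proof}
In the serial case the term $i=1$ is negligible, and we omit it. The functions $\xi$ and $\xi_W$ are centred in each argument. So in both cases $(Z_i)$ and $(Z_{ni})$ are stationary, $1$-dependent martingale differences.

Suppose that $I_\infty=\infty$. By \eqref{eq:norms}, $E\sum_i|Z_i-Z_{ni}|\le4\sqrt n=o(b_n)$, which gives the last two claims. Also $b_n^{-4}\sum_iEZ_{ni}^4\lesssim I_n^{-2}\to0$. This controls the maximum and, by $1$-dependence, the variance of $b_n^{-2}\sum_iZ_{ni}^2$, whose mean tends to one.

Suppose that $I_\infty<\infty$. Then $\|\xi-\xi_{\sqrt n}\|_2\to0$, which gives the last two claims by orthogonality. Moreover $n^{-1}\sum_iZ_i^2\to I_\infty$ in $L^1$ and $\max_i|Z_i|=o_P(\sqrt n)$, and both facts carry over to $Z_{ni}$.

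Finally, by \citet[Theorem 2.3]{M74}, the row sums of a martingale difference array converge in law to $N(0,1)$ if the sum of squares tends to one in probability, and the largest term is bounded in $L^2$ and tends to zero in probability.
\end{proof}

The next lemma is a quantitative form, allowing for ties, of the $L^2$ approximation of rank scores of \citet{H61}. For $J\in L^2(0,1)$, set
$$
e_n(J)=\max_{j}\|\cJ_{F_{nj}}(X_{1j})-\cJ_{F_j}(X_{1j})\|_2 .
$$

\begin{lem}\label{lem:rank}
The following hold under $P_{n,0}$, for $n\ge4$.
\begin{enumerate}
\item[(i)] $e_n(J)\le2\|J\|_2$, $e_n(J)\to0$, and $e_n(J_w)\lesssim w^{1/4}n^{-1/2}$ for $w\ge2$.
\item[(ii)] Let $J,J'\in L^2(0,1)$ be centred. Set $D=\cJ_{F_{n1}}\otimes\cJ'_{F_{n2}}-\cJ_{F_1}\otimes\cJ'_{F_2}$ and $\epsilon_n=e_n(J)\|J'\|_2+\|J\|_2e_n(J')$. Then
$$
E\Bigl|n^{-1/2}\sum_{i=1}^nD(\bX_i)\Bigr|\lesssim\epsilon_n,\qquad E\Bigl(\int D^2\,dF_{n1}dF_{n2}\Bigr)^{1/2}\le\epsilon_n .
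$$
\end{enumerate}
The constants are absolute.
\end{lem}

\begin{proof}
(i) Drop the index $j$. Let $V$ be uniform and independent of the data, and set
$$
R=1-F(X_1-)-V\Delta_F(X_1),\qquad R_n=1-F_n(X_1-)-V\Delta_{F_n}(X_1).
$$
Both variables are uniform, the second because $X_1$ has law $F_n$ given $F_n$. By Jensen's inequality, it suffices to bound $\|J(1-R_n)-J(1-R)\|_2$, which is at most $2\|J\|_2$. Given $(X_1,V)$, the variable $nR_n-(1-V)$ is a sum of $n-1$ iid variables in $[0,1]$ with mean $R$. Hence
$$
E\{(R_n-R)^2|X_1,V\}\le R/n+1/n^2 .
$$
Approximating $J$ in $L^2$ by continuous functions, one gets $e_n(J)\to0$. Next, $|R_n^{1/4}-R^{1/4}|\le\min(1,R^{-3/4}|R_n-R|)$, so
$$
E(R_n^{1/4}-R^{1/4})^2\le\frac1n+\frac2n\int_{1/n}^1a^{-1/2}da\le\frac5n .
$$
For $w\ge2$, the derivative of $s\mapsto J_w(1-s^4)$ is bounded in absolute value by $4(1+w)s^3e^{-ws^4/2}\lesssim w^{1/4}$. This proves (i).

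(ii) For $\alpha\in\dR^n$, let $\bar\alpha$ be its mean and $|\alpha|^2=n^{-1}\sum_i\alpha_i^2$. Let $\pi$ be a uniform permutation. Let $H$ be either $\sum_i\alpha_i\beta_{\pi(i)}$ or the circular sum $\sum_i\alpha_{\pi(i)}\beta_{\pi(i-1)}$. We claim that
\begin{equation}\label{eq:perm}
E(H-n\bar\alpha\bar\beta)^2\lesssim n|\alpha|^2|\beta|^2 .
\end{equation}
One may assume that $\bar\alpha=\bar\beta=0$. For the first sum, $EH^2=n^2|\alpha|^2|\beta|^2/(n-1)$. For the second, expand the square. By the Cauchy--Schwarz inequality, each of the $3n$ terms with overlapping indices has mean at most $2|\alpha|^2|\beta|^2$. Each other term has mean
$$
\frac{\sum\alpha_i^2\sum\beta_i^2+2(\sum\alpha_i\beta_i)^2-6\sum\alpha_i^2\beta_i^2}{n(n-1)(n-2)(n-3)}\lesssim n^{-2}|\alpha|^2|\beta|^2,
$$
by inclusion--exclusion. This proves \eqref{eq:perm}.

Now write $D=(\cJ_{F_{n1}}-\cJ_{F_1})\otimes\cJ'_{F_{n2}}+\cJ_{F_1}\otimes(\cJ'_{F_{n2}}-\cJ'_{F_2})$. Given $\bF_n$, the sum of either product over the $\bX_i$ has the law of $H$, where $\alpha$ and $\beta$ list the values of the two factors at the order statistics. The two values of $E(|\alpha||\beta|)$ add up to at most $\epsilon_n$, which gives the second inequality. For the first product, $\bar\beta=0$. For the second, $E\bar\alpha^2\le\|J\|_2^2/n$, so $E|n\bar\alpha\bar\beta|\le\sqrt n\|J\|_2e_n(J')$. The first inequality now follows from \eqref{eq:perm}.
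\end{proof}

The last two lemmas concern the information. We use the variables $a=1-u$ and $b=1-v$. Let $\Pi_j$ be the orthogonal projection in $L^2(0,1)$ that replaces a function by its mean on each component of $(0,1)\setminus\cR_j$ and leaves it unchanged on $\cR_j$. In these variables, $\Pi=\Pi_1\otimes\Pi_2$ is the conditional expectation given the observed pair. For $L\ge0$, set
$$
\eta_L(a,b)=\frac{\I\{\max(a,b)>e^{-L}\}}{a+b}.
$$

\begin{lem}\label{lem:kernel}
The difference $I_\bF(e^L)^{1/2}-\|\Pi\eta_L\|_2$ is bounded by an absolute constant.
\end{lem}

\begin{proof}
Let $W=e^L$. Since $\Pi$ is a contraction, it suffices to bound the $L^2$ distance between $\int_0^WJ_w\otimes J_w\,dw$ and $\eta_L$. First, $\|J_w(u)J_w(v)-(uv)^w\|_2\lesssim(1+w)^{-3/2}$, which is integrable, and $\int_0^W(uv)^wdw=\phi(r)$, where $\phi(t)=(1-e^{-Wt})/t$. Second, $|\phi(r)-\phi(a+b)|\le2$. This is clear if $a+b>1/2$. Otherwise it follows from $0\le r-(a+b)\le(a+b)^2$ and $|\phi'(t)|\le t^{-2}$. Third, the norm of $\phi(a+b)-\eta_L(a,b)$ in $L^2((0,\infty)^2)$ is finite, and by scaling it does not depend on $W$.
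\end{proof}

For $s,t\ge0$, set $f_s=e^{s/2}\I_{(0,e^{-s})}$ and $M_L(s,t)=\langle\eta_L,f_s\otimes f_t\rangle$.

\begin{lem}\label{lem:coef}
Let $S,S'\subset[0,\infty)$ each have at most one point in every interval $[k,k+1)$, $k\in\dZ$. Then, with an absolute error term,
$$
\Bigl\{\sum_{s\in S,\,t\in S'}M_L^2(s,t)\Bigr\}^{1/2}=\Psi_{S,S'}(L)^{1/2}+O(1).
$$
\end{lem}

\begin{proof}
By homogeneity, $h(e^{-s},e^{-t})=e^{-(s+t)/2}\psi(s-t)$. So $0\le M_L(s,t)\le\psi(s-t)$, and $M_L(s,t)=0$ if $s,t>L$. By the exponential decay of $\psi$, the pairs with $\min(s,t)\le L<\max(s,t)$ contribute $O(1)$. For $s,t\le L$,
$$
M_L(s,t)=\psi(s-t)-\psi(0)e^{-(L-s)/2}e^{-(L-t)/2},
$$
and the last term has bounded $\ell^2$ norm over these pairs.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lan}}\label{app:lan}

We first treat the statistic. By Lemma \ref{lem:rank}(i), \eqref{eq:Jw} and dominated convergence on $(0,2)$,
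$$
\int_0^{\sqrt n}e_n(J_w)\|J_w\|_2\,dw\lesssim o(1)+n^{-1/2}\int_0^{\sqrt n}w^{-1/4}dw\longrightarrow0 .
$$
Integrating Lemma \ref{lem:rank}(ii) over $w$ and using Minkowski's inequality, one gets
$$
\sqrt n\int_0^{\sqrt n}\gamma_n(w)dw=n^{-1/2}\sum_{i=1}^nZ_{ni}+o_P(1),\qquad \widehat I_n^{1/2}=\widetilde I_n^{1/2}+o_P(1),
$$
where $\widetilde I_n=\int\xi_{\sqrt n}^2\,dF_{n1}dF_{n2}$. Let $V_n=E(n^{-1}\sum_iZ_{ni}^2\,|\,\bF_n)$. By Lemma \ref{lem:clt}, $V_n/I_n\to1$ in $L^1$. In the non-serial case, $\widetilde I_n=V_n$. In the serial case,
$$
\widetilde I_n=(1-1/n)V_n+n^{-2}\sum_{t=1}^n\xi_{\sqrt n}^2(Y_t,Y_t),
$$
and the last term has mean at most $n^{-1}(\int_0^{\sqrt n}\|J_w\|_4^2dw)^2\lesssim n^{-1/2}$. Since $I_n\ge I_1>0$, it follows that $\widehat I_n/I_n\to1$ in probability and
\begin{equation}\label{eq:lin}
T_n=b_n^{-1}\sum_{i=1}^nZ_{ni}+o_P(1).
\end{equation}
The limiting law of $T_n$ is then given by Lemma \ref{lem:clt}.

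We now turn to the likelihood. Sums and products run over $i\ge1$ in the non-serial case and over $i\ge2$ in the serial case. Write
$$
(c_{\theta_n})_\bF(\bX_i)=1+z_i,\qquad z_i=\theta_nZ_i+\rho_i .
$$
The $\rho_i$ are martingale differences, because $c_\theta-1$ and $\dot c$ are centred in each argument. Since $\theta_n=O(n^{-1/2})$, Lemma \ref{lem:dens} gives $\sum_iE|\rho_i|^{3/2}\lesssim n\theta_n^3\to0$. Hence $\sum_i\rho_i^2=o_P(1)$. The martingale inequality $E|\sum_i\rho_i|^{3/2}\le2\sum_iE|\rho_i|^{3/2}$ of \citet{BE65} gives $\sum_i\rho_i=o_P(1)$. By Lemma \ref{lem:clt} and \eqref{eq:lin},
$$
\sum_iz_i=\delta T_n+o_P(1),\qquad\sum_iz_i^2=\delta^2+o_P(1),\qquad\max_i|z_i|=o_P(1).
$$
Therefore $\Lambda_n=\prod_i(1+z_i)$ satisfies $\log\Lambda_n=\delta T_n-\delta^2/2+o_P(1)$.

In the non-serial case, $\Lambda_n$ is the likelihood ratio. In the serial case, $n\theta_n^{12/5}\to0$, so Lemma \ref{lem:markov} and Pinsker's inequality give $E|dP_{n,\theta_n}/dP_{n,0}-\Lambda_n|\to0$. As $\log\Lambda_n$ is tight, the expansion holds for the true likelihood ratio as well.

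By Le Cam's third lemma, $T_n$ converges in law to $N(\delta,1)$ under $P_{n,\theta_n}$. The Neyman--Pearson lemma then bounds the limiting power of any test of asymptotic level $\alpha$ by $\Phi(\delta-z_\alpha)$; see \citet[Chapters 6 and 15]{V98}. \qed

\subsection{Proof of Corollary \ref{cor:cov}}\label{app:cov}

Work under $P_{n,0}$. By Lemma \ref{lem:rank}, the empirical standard deviations are consistent and $n^{1/2}r_n=n^{-1/2}\sum_ig(\bX_i)+o_P(1)$. We claim that $n^{-1}I_n^{-1/2}\sum_ig(\bX_i)Z_{ni}\to\varrho$ in probability. If $I_\infty<\infty$, this follows from Proposition \ref{prop:basic} and the law of large numbers. If $I_\infty=\infty$, then for every $m>0$,
$$
I_n^{-1/2}\|g\,\xi_{\sqrt n}\|_1\le4mI_n^{-1/2}+\|g\,\I\{|g|>m\}\|_2,
$$
so the left side tends to zero, which proves the claim. Applying McLeish's theorem to linear combinations and using \eqref{eq:lin}, one finds that $(n^{1/2}r_n,T_n)$ converges to a Gaussian pair with standard margins and correlation $\varrho$. Theorem \ref{thm:lan} and Le Cam's third lemma complete the proof. \qed

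\subsection{Proof of Theorem \ref{thm:order}}\label{app:order}

Let $L=L_n$ and $\Sigma=\Psi_{N_1,N_2}(L)$. The sum in the theorem has the same order as $\Sigma$, and $\Sigma\ge\psi^2(0)$. By Lemma \ref{lem:kernel}, it suffices to show that $1+\|\Pi\eta_L\|_2^2\asymp\Sigma$.

For the lower bound, form $S\subset S_1$ and $S'\subset S_2$ by choosing one point in each interval $[k,k+1)$ that meets $S_1$, respectively $S_2$. For $(s,t)\in S\times S'$, the function $f_s\otimes f_t$ is fixed by $\Pi$, so $M_L(s,t)=\langle\Pi\eta_L,f_s\otimes f_t\rangle$. Since $\langle f_s,f_{s'}\rangle=e^{-|s-s'|/2}$, the Gram matrix of the functions $f_s\otimes f_t$ has bounded row sums, hence bounded operator norm. Therefore $\sum M_L^2(s,t)\lesssim\|\Pi\eta_L\|_2^2$. On the other hand $\Sigma\lesssim1+\Psi_{S,S'}(L)$, because rounding changes each term by a bounded factor and adds at most one row and one column. Lemma \ref{lem:coef} gives the lower bound.

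For the upper bound, let $a^+=\min(\cR_1\cap[a,1])$ and $b^+=\min(\cR_2\cap[b,1])$. Set $k=\lfloor-\log a^+\rfloor\in N_1$ and $l=\lfloor-\log b^+\rfloor\in N_2$. If $f$ is non-increasing, then $\Pi_1f(a)$ is at most the mean of $f$ on $(0,a^+)$, and similarly for $\Pi_2$. Applying this in each variable to $1/(a+b)\ge\eta_L$, one gets
$$
\Pi\eta_L(a,b)\le\frac{h(a^+,b^+)}{a^+b^+}\lesssim e^{(k+l)/2}\psi(k-l).
$$
The left side is zero if $k,l>L$. The points $(a,b)$ with a given $(k,l)$ form a set of measure at most $e^{-k-l}$. Hence
$$
\|\Pi\eta_L\|_2^2\lesssim\sum_{\substack{k\in N_1,\ l\in N_2\\ \min(k,l)\le L}}\psi^2(k-l)=\Sigma+O(1).
$$
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:light}}\label{app:light}

Fix $\epsilon\in(0,1/2)$. Deleting finitely many points of $S=\{s_1<s_2<\cdots\}$ and $S'=\{t_1<t_2<\cdots\}$ changes $\Psi_{S,S'}$ by a bounded amount. So we may assume that $\tau_k=e^{s_k-s_{k+1}}\le\epsilon^2$ for all $k$, and similarly for $S'$.

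Outside the rectangle $(0,e^{-s_1})\times(0,e^{-t_1})$, the function $\Pi\eta_L$ is bounded uniformly in $L$. On $(0,e^{-s_1})$, an orthonormal basis of the range of $\Pi_1$ is given by the normalised indicators of the intervals $(e^{-s_{k+1}},e^{-s_k})$, which are
$$
(1-\tau_k)^{-1/2}\left(f_{s_k}-\tau_k^{1/2}f_{s_{k+1}}\right),\qquad k\ge1 .
$$
The same holds for $\Pi_2$. The norm of $\Pi\eta_L$ on the rectangle is thus the Hilbert--Schmidt norm of $B_1MB_2^\top$, where $M=(M_L(s_k,t_l))_{k,l}$ and $B_1,B_2$ are bidiagonal matrices within $O(\epsilon)$ of the identity in operator norm. By Lemmas \ref{lem:kernel} and \ref{lem:coef},
$$
I_n^{1/2}=\{1+O(\epsilon)\}\Psi_{S,S'}(L_n)^{1/2}+O_\epsilon(1).
$$
Since $\epsilon$ is arbitrary, the result follows. \qed

\medskip

Two simplifications will be used below. First, dropping the constraint $t\le L$ in $\Psi_{S,S'}(L)$ changes it by $O(1)$. Second, $h=x\partial_xh+y\partial_yh$ with both terms positive, so $|\psi'|\le\psi/2$. Hence moving the points of $S$ and $S'$ by amounts tending to zero changes $\Psi_{S,S'}(L)$ by $o\{\Psi_{S,S'}(L)\}+O(1)$.

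\subsection{Proof of Theorem \ref{thm:poisson}}\label{app:poisson}

Let $s(x)=\log\Gamma(x+1)-x\log\lambda_1+\lambda_1$, and define $t(x)$ in the same way with $\lambda_2$. A Poisson variable satisfies $P(X\ge k)\sim P(X=k)$. So we may take $S=\{s(k)\}$ and $S'=\{t(l)\}$, for large integers $k$ and $l$. One has
$$
t'(x)=\log x+O(1),\qquad t''(x)=x^{-1}+O(x^{-2}),\qquad s'-t'=\kappa=\log(\lambda_2/\lambda_1).
$$
The largest $k$ with $s(k)\le L_n$ is $\nu\sim L_n/\log L_n$. If $\lambda_1=\lambda_2$, then $\sum_l\psi^2\{s(k)-t(l)\}\to\psi^2(0)$ as $k\to\infty$. Hence $I_n\sim4(\log2)^2\nu$, which is the first formula. By symmetry, suppose from now on that $\kappa>0$.

\emph{Step 1: the crossings of the two sequences are equidistributed.} For large $x$, define $\varphi(x)>0$ by $t\{x+\varphi(x)\}=s(x)$. Since $s(x)-t(x)=\kappa x+O(1)$, the mean value theorem gives first $\varphi(x)=O(x/\log x)$ and then $\varphi(x)\sim\kappa x/\log x$. Differentiating the defining relation, one gets
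$$
t'(x+\varphi)\,\varphi'=\kappa+t'(x)-t'(x+\varphi)=\kappa+o(1),
$$
so $\varphi'\sim\kappa/\log x$. Differentiating again,
\begin{align*}
t'(x+\varphi)\,\varphi''&=t''(x)-t''(x+\varphi)(1+\varphi')^2\\
&=\frac1x\left\{1-\frac{(1+\varphi')^2}{1+\varphi/x}\right\}+O(x^{-2})\sim-\frac{\kappa}{x\log x}.
\end{align*}
The inverse function $\chi=\varphi^{-1}$ therefore satisfies, with $x=\chi(m)$,
$$
\chi''(m)=-\frac{\varphi''(x)}{\varphi'(x)^3}\sim\frac{\log x}{\kappa^2x}\sim\frac1{\kappa m}.
$$
Van der Corput's estimate \citep[Theorem 5.9]{Ti86} states that if $|f''|\asymp\lambda$ on an interval of length $\ell\ge1$, then the sum of $e^{2\pi if(m)}$ over its integers is $O(\ell\lambda^{1/2}+\lambda^{-1/2})$. Applied on dyadic intervals, it gives $\sum_{m\le M}e^{2\pi ij\chi(m)}=O(M^{1/2})$ for each fixed integer $j\ne0$. By Weyl's criterion, $\chi(m)$ is equidistributed modulo one.

\emph{Step 2: the contribution of one crossing.} If $|l-k-\varphi(k)|\ge1/2$, then $|s(k)-t(l)|\ge\frac12\log k-O(1)$. For a given $k$, these values of $l$ contribute $O(k^{-1/3})$ to $\Psi_{S,S'}$, for a total of $O(\nu^{2/3})$.

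The other pairs have the form $(k,k+m)$ with $\chi(m-\frac12)<k<\chi(m+\frac12)$. Both ends of this interval are at distance $\sim\log\chi(m)/(2\kappa)$ from $\chi(m)$. On this interval, two applications of the mean value theorem give, uniformly as $m\to\infty$,
$$
s(k)-t(k+m)=t\{k+\varphi(k)\}-t(k+m)=\{\kappa+o(1)\}\{k-\chi(m)\}.
$$
Since $\psi$ is continuous and decays exponentially, the pairs with a given $m$ contribute $G\{\chi(m)\}+o(1)$, where
$$
G(z)=\sum_{k\in\dZ}\psi^2\{\kappa(k-z)\}.
$$
The function $G$ is continuous with period one, and its mean is $\kappa^{-1}\int_\dR\psi^2$.

\emph{Step 3: summation.} The constraint $k\le\nu$ leaves $\varphi(\nu)+O(1)$ values of $m$, and cuts at most one of the corresponding intervals. By Step 1,
$$
\Psi_{S,S'}(L_n)\sim\frac{\varphi(\nu)}{\kappa}\int_\dR\psi^2\sim\frac{\log n}{2(\log\log n)^2}\int_\dR\psi^2 .
$$
Finally, the substitution $p=1/(1+e^s)$ gives
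\begin{align*}
\int_\dR\psi^2&=\int_0^1\left\{\frac{\log p}{1-p}+\frac{\log(1-p)}{p}\right\}^2dp\\
&=2\int_0^1\frac{\log^2p}{(1-p)^2}dp+4\int_0^1\frac{\log p\,\log(1-p)}{p}dp=4\zeta(2)+4\zeta(3),
\end{align*}
by expanding $(1-p)^{-2}$ and $\log(1-p)$ in power series. Proposition \ref{prop:light} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Let $\Lambda=-\log(1-\Phi)$, so that $\Lambda(z)\sim z^2/2$ and $\Lambda'(z)\sim z$ as $z\to\infty$. Both tails are light, and $S,S'$ are the images under $\Lambda$ of the large points of $\cG_1,\cG_2$. Set $s_k=\Lambda\{(k-\mu_1)/\sigma_1\}$ and $R_k=\sum_{t\in S'}\psi^2(s_k-t)$. Then
$$
\Psi_{S,S'}(L_n)=\sum_{k\le\nu}R_k+O(1),\qquad \nu\sim\sigma_1(\log n)^{1/2}.
$$
The distance from $(k-\mu_1)/\sigma_1$ to $\cG_2$ is $\|k\omega+\beta\|/\sigma_2$, where $\beta=\mu_2-\omega\mu_1$. So the distance from $s_k$ to $S'$ has order $k\|k\omega+\beta\|$. Hence there are $d_1,d_2>0$ such that, for large $k$,
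\begin{equation}\label{eq:row}
e^{-d_1k\|k\omega+\beta\|}\lesssim R_k\lesssim e^{-d_2k\|k\omega+\beta\|}.
\end{equation}
In each case we estimate $\sum_{k\le\nu}R_k$ and apply Proposition \ref{prop:light}.

Suppose that $\omega$ is rational with reduced denominator $q$. Then $\|k\omega+\beta\|$ has period $q$. It vanishes on exactly one residue class if the grids meet, and never otherwise. Along that class $R_k\to\psi^2(0)$, and the other terms are summable by \eqref{eq:row}. This proves (i) and (ii).

Suppose that $\omega$ is irrational. For every $\beta$, there are infinitely many $k\ge1$ with $\|k\omega+\beta\|<3/k$ \citep[Theorem 440]{HW79}, so $\sum_kR_k=\infty$. For $0<\epsilon<1/2$, the indices with $\|k\omega+\beta\|\le\epsilon$ have density $2\epsilon$, and the other terms are summable. Hence $\sum_{k\le\nu}R_k=o(\nu)$, which proves (iii).

Finally, suppose that $k\|k\omega\|\ge d>0$ for all $k\ge1$, and let $M$ be a large integer. The points $k\omega+\beta$, $M\le k<2M$, are $d/M$-separated modulo one. By \eqref{eq:row}, $\sum_{M\le k<2M}R_k\lesssim1$. By Dirichlet's theorem, there are coprime integers $m$ and $q$ with $1\le q\le M$ and $|q\omega-m|\le1/M$, and then $q\ge dM$. For $0\le j<q$, the point $(M+j)\omega+\beta$ is within $1/M$ of $M\omega+\beta+jm/q$, and the latter points are equally spaced modulo one. So some $k\in[M,2M)$ has $\|k\omega+\beta\|\le1/M+1/q\lesssim1/M$, and $R_k\gtrsim1$ for this $k$. Each dyadic block thus contributes an amount of order one, and $\sum_{k\le\nu}R_k\asymp\log\nu\asymp\log\log n$. This proves (iv). \qed

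\end{document}
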